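\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,xspace}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gon}{\textsc{Gon}\xspace}
\newcommand{\mrg}{\textsc{MRG}\xspace}
\newcommand{\eim}{\textsc{EIM}\xspace}

\title{Tight Trade-offs Between Passes and Approximation\\ for $k$-Center Clustering with Mergeable Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel algorithms for $k$-center commonly either merge small summaries, losing accuracy as they do so, or sample the data repeatedly, at the cost of many passes.
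We determine, up to constant factors, the best trade-off available to algorithms that make $R$ passes, each of which merges $s$-bit summaries up an arbitrary tree and broadcasts the result.

For $n$ Euclidean points on a sufficiently large grid of dimension at least $\ln n$, the optimal approximation ratio is
\[
\Theta\Bigl(1+\tfrac1R\min\bigl\{k,\sqrt{\log n/\log s}\bigr\}\Bigr),
\]
provided that $s$ exceeds a fixed polynomial in $k$, $\log n$ and the bit length of a point.
The main algorithm replaces uniform sampling with spatially correlated Gaussian priorities.
For $k=n^{o(1)}$ and samples of $n^{\delta}$ points, it is a $(4+\eps)$-approximation in $O(1/(\eps\sqrt{\delta}))$ passes, whereas uniform sampling takes order $1/\delta$.
It can be implemented with linear sketches, and so tolerates deletions.
The lower bound allows arbitrary randomized summaries and unlimited computation.
We also show that general metrics admit no such quadratic saving.
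\end{abstract}

\paragraph*{Keywords}
Clustering, $k$-center, parallel algorithms, mergeable summaries, lower bounds.

\section{Introduction}

When a data set is spread over many machines, a convenient way to cluster it is to summarize each part and combine the summaries.
If the combined summary is not accurate enough, it can be sent back to the machines to guide another pass.
Each pass reads all of the data, so we would like to know how much accuracy an extra pass can buy.

\subsection{Clustering algorithms}

\begin{definition}[$k$-\textsc{Center}]
The input is a list $V$ of at most $n$ points of a metric space, possibly with repetitions, and an integer $k\le n$.
The cost of a set $C$ of centers is $\max_{x\in V}\dist(x,C)$.
We seek at most $k$ points of $V$ of least cost, and denote this cost by $\OPT$.
\end{definition}

Gonzalez's algorithm, \gon, repeatedly chooses the point farthest from the current centers, and is a $2$-approximation~\cite{gon}.
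Our Euclidean inputs lie in the grid $[\Delta]^d=\{1,\dots,\Delta\}^d$, and throughout we write
\[
D=\min\{d,\lceil\ln n\rceil\}.
\]
In a general metric, we assume that nonzero distances lie between $1$ and $\Delta$.

\subsection{Parallel algorithms}

McClintock and Wirth~\cite{mw} compared two MapReduce schemes for $k$-center.
The first, \mrg, applies \gon at every node of an aggregation tree.
It reads the data once, but its guarantee worsens by $2$ at each level.
The second, \eim, is the iterative sampling scheme of Ene, Im and Moseley~\cite{eim}.
It has a constant ratio, but takes $O(1/\delta)$ iterations with samples of about $kn^\delta$ points.
McClintock and Wirth added a parameter to \eim in order to exchange approximation quality for fewer iterations, and tested both schemes on Euclidean data.
We ask for the best possible exchange, in a model that covers both ways of summarizing the data.

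\begin{definition}[Summary algorithm]
An adversary places the points of $V$ at the leaves of a rooted binary tree of its choice.
In a \emph{pass}, each leaf produces an $s$-bit summary, each internal node merges its children's summaries into one $s$-bit summary, and the root's summary is broadcast to all nodes.
A node may use its position in the tree, shared randomness, its point if it is a leaf, and everything it has received so far.
After $R$ passes, the centers are computed from the broadcasts.
The algorithm has \emph{ratio} $\alpha$ if, for every input and tree, its cost is at most $\alpha\cdot\OPT$ with probability at least $2/3$.
\end{definition}

A pass corresponds to a MapReduce job with a combiner.
Every mergeable summary~\cite{merge,mud} fits the model.
In particular, so does every linear sketch, and the sketch may depend on earlier passes.
We do not charge for shared randomness, and we assume exact arithmetic.

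Passes should not be confused with the rounds of unrestricted MapReduce.
A pass may take several rounds on small machines, and our lower bounds do not cover algorithms that redistribute the data.

\subsection{Our contribution}

Uniform sampling with $R$ passes uses samples of about $n^{1/R}$ points.
Our first result reduces the exponent to $O(1/R^2)$ in Euclidean space of any dimension.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$ and $R\ge1$.
For inputs in $[\Delta]^d$ there are $R$-pass summary algorithms with
\begin{enumerate}
\item[(a)] ratio $4+\eps$, and summaries of $\bigl(2k\,e^{D/R^2}\bigr)^{O(1/\eps^2)}\log(2d\Delta)$ points;
\item[(b)] for each $\alpha\ge1$, ratio $O_\eps(\alpha)$, and summaries of $O_\eps\bigl(k^{1+\eps}\,e^{D/(\alpha R)^2}\log(2d\Delta)\bigr)$ points.
\end{enumerate}
For fixed $\eps$, both can be implemented with linear sketches that are larger by a factor polynomial in $d$ and $\log(n\Delta)$.
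\end{theorem}

For example, a constant ratio is possible in $O(\sqrt{\log n/\log\log n})$ passes, with summaries of size polynomial in $k$, $d$ and $\log(n\Delta)$.
Our second result shows that the trade-off in part~(b) is optimal.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property.
Let $\Delta\ge D^2$, $s\ge\max\{k,D,2\}$ and $\alpha\ge1$.
Every $R$-pass summary algorithm for $[\Delta]^d$ with $s$-bit summaries and ratio $\alpha$ satisfies
\[
\alpha R\ \ge\ c\cdot\min\bigl\{k,\sqrt{D/\ln s}\bigr\}.
\]
This holds even if the algorithm may place its centers anywhere in $\mathbb R^d$.
\end{theorem}

\begin{corollary}\label{cor:tight}
There is a constant $C$ such that, if $\Delta\ge D^2$ and $s\ge(2kd\log(2n\Delta))^C$, the optimal ratio of an $R$-pass summary algorithm for $[\Delta]^d$ is
$\Theta\bigl(1+\min\{k,\sqrt{D/\ln s}\}/R\bigr)$.
\end{corollary}

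The saving depends on Euclidean geometry.
In general metrics, running \mrg on the samples of \eim is optimal, up to a constant factor in the exponent.

\begin{theorem}\label{thm:general}
Fix positive integers $\alpha$ and $R$; the hidden constants below may depend on them.
\begin{enumerate}
\item[(a)] In every metric there is an $R$-pass summary algorithm with ratio $4\alpha+2$ and summaries of $O(k\,n^{1/(\alpha R)}\log n\log(2\Delta))$ points.
\item[(b)] If $5\alpha R\le k\le n$, there is a metric space with $n^{O(1)}$ points, known to all nodes, on which every $R$-pass summary algorithm with ratio $\alpha$ has $s=\Omega(n^{1/(5\alpha R)})$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Summary size for fixed $\alpha$ and $R$, up to factors $n^{o(1)}$.
Here $k=n^{o(1)}$ exceeds a large multiple of $\alpha R$, $d=\Theta(\log n)$ and $\Delta=n^{\Theta(1)}$.}
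\medskip
\begin{tabular}{l|l|c|c|c}
\hline
Source & Metric & Ratio & Passes & Size\\ \hline
\eim~\cite{eim} & general & $O(1)$ & $O(R)$ & $n^{1/R}$\\
Jiang et al.~\cite{jks} & Euclidean & $O(\alpha)$ & $1$ & $n^{1/\alpha^2}$\\
Theorem~\ref{thm:general} & general & $O(\alpha)$ & $R$ & $n^{\Theta(1/(\alpha R))}$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & Euclidean & $O(\alpha)$ & $R$ & $n^{\Theta(1/(\alpha R)^2)}$
\end{tabular}
\end{table}

\section{Related work}

\subsection{Approximations}

Malkomes et al.~\cite{malk} also obtained the two-level case of \mrg.
Im and Moseley~\cite{im}, and Haqi and Zarrabi-Zadeh~\cite{haqi}, reach ratio $2+\eps$ in a constant number of MapReduce rounds, with machines of capacity polynomial in $n$.
Ceccarello et al.~\cite{cpp} reach that ratio with summaries that are exponential in the doubling dimension.

The closest algorithm to ours is due to Jiang, Krauthgamer and Sapir~\cite{jks}, who extend work of Indyk on the diameter~\cite{indyk}.
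Their one-pass sketch gives an $O(\alpha)$-approximation in $n^{1/\alpha^2}\operatorname{poly}(kd\log n)$ bits.
Applying it to uniform samples would give the exponent $1/(\alpha^2R)$, which Theorem~\ref{thm:upper} divides by a further factor of $R$.

We take the outer loop of our algorithm from \eim.
Our priorities use the random Fourier features of Rahimi and Recht~\cite{rr}.
Composing these with Gaussian projections is familiar from similarity search~\cite{christiani}.
The new step is to measure the progress of iterative sampling by the Gaussian width of the remaining points, instead of by their number.

\subsection{Lower bounds}

For $\alpha$-approximating the diameter in one pass over a stream with deletions, Khanna et al.~\cite{kpsw} proved a space bound of $n^{\Omega(1/\alpha)}$ in general metrics.
Padaki, Singal and Waingarten~\cite{psw} proved $n^{\widetilde\Omega(1/\alpha^2)}$ in Euclidean space.
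These bounds cannot extend to more passes, since two passes give a $2$-approximation to the diameter: find any point, and then the point farthest from it.
We know of no earlier lower bound for $k$-center that trades passes against ratio.

Our proofs use the standard fact that a short message says little about most of its independent inputs.
Price and Xun~\cite{px} apply this to mergeable summaries for principal component analysis.
Hiding one relevant subinstance among decoys is also central to the round-elimination arguments of Alon et al.~\cite{anrw} and of Assadi and Khanna~\cite{ak}.
Our task is to construct a long hidden path that remains hidden after its earlier parts have been broadcast.

\section{Parallel \emph{k}-center}\label{sec:template}

\subsection{Description}

All of our algorithms follow Algorithm~\ref{alg:main}.
It has a pruning factor $\chi\ge1$, a guessing step $\xi\in(0,1]$, and a one-pass procedure \texttt{Select} that returns a few of the live points.
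The guesses for the radius are $1/(2\chi)$ and the powers $1,1+\xi,(1+\xi)^2,\dots$, up to the first that exceeds the diameter of the space.
Each leaf can tell from the broadcasts whether its point is live.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{each guess $r$, in parallel}
\STATE $S_r\gets\emptyset$
\FOR{$p=1,\dots,R$}
\STATE Let $A=\{x\in V:\dist(x,S_r)>\chi r\}$ be the set of \emph{live} points.
\STATE In one pass, add $\texttt{Select}(A,r,p)$ to $S_r$.
\ENDFOR
\ENDFOR
\RETURN the centers chosen by \gon from $\bigcup_r S_r$.
\end{algorithmic}
\caption{$\texttt{Select-And-Prune}(V,k,R)$}
\label{alg:main}
\end{algorithm}

\subsection{Approximation}

Fix an optimal solution, with centers $o_j$ and clusters $V_j$.
We use Lemma~1 of McClintock and Wirth~\cite{mw}:
\begin{equation}\label{eq:gon}
\text{for every $A\subseteq V$, running \gon on $A$ covers $A$ within distance $2\cdot\OPT$.}
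\end{equation}
Say that \texttt{Select} \emph{clears} $V$ with factor $\chi$ if, for each positive $r\ge\OPT$, with probability at least $2/3$ no point is live after $R$ passes.

\begin{lemma}\label{lem:template}
If \texttt{Select} clears every input with factor $\chi$, then Algorithm~\ref{alg:main} has ratio $(1+\xi)\chi+2$.
\end{lemma}

\begin{proof}
If $\OPT>0$, some guess $r$ lies between $\OPT$ and $(1+\xi)\OPT$.
With probability at least $2/3$, every point is within $\chi r$ of $S_r$, and we apply~\eqref{eq:gon}.
If $\OPT=0$, we use $r=1/(2\chi)$ instead, for which $S_r$ must contain every distinct input point.
\end{proof}

\subsection{Multi-pass analysis}

We first give two versions of \texttt{Select} that work in every metric; both use $\xi=1$.
The simplest runs \mrg on the live points, and is effective when $k$ is small.

\begin{lemma}\label{lem:smallk}
If each node keeps the at most $k$ points that \gon chooses from its children's summaries, then \texttt{Select} clears $V$ with factor $5\lceil k/R\rceil$.
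\end{lemma}

\begin{proof}
Suppose that $x$ is live after some pass.
By~\eqref{eq:gon}, $x$ is joined to the new $S_r$ by a chain of points, all live before the pass, with consecutive points at most $2r$ apart.
For each integer $0\le i<\lceil k/R\rceil$, some point of the chain has distance to $S_r$ in $[5ir,(5i+2)r]$.
These points are at least $3r$ apart, so they lie in different optimal clusters.
Each of these clusters is now entirely within $(5i+4)r\le\chi r$ of $S_r$.
Hence a pass that leaves a live point removes the last live points of at least $\lceil k/R\rceil$ clusters.
If all $R$ passes did so, no cluster would have a live point at the end, a contradiction.
\end{proof}

The second version merges a uniform sample, using the levelled buffers of Guha et al.~\cite{guha}.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Let $\Lambda=\ln(20kR)$, $b=\lceil(20R\Lambda n^{1/R})^{1/\alpha}\rceil$ and $\chi=2\alpha$.
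In pass $p$, each live leaf is sampled independently with probability $q_p=n^{p/R-1}$.
A summary has levels $0,\dots,\alpha-1$, and sampled points start on level $0$.
To merge, we unite corresponding levels and work upwards.
If a level below the top has more than $kb$ points, we empty it and put \gon's selection from it on the next level.
The top level is truncated to $kb$ points.

Each level receives, in total, at most a $1/b$ fraction of the number of points received by the level below.
So if the sample has at most $kb^\alpha$ points, nothing is truncated.
By~\eqref{eq:gon}, every sampled point is then within $2(\alpha-1)\OPT$ of the root's summary, and its whole cluster is pruned.

Suppose that before pass $p$ every cluster has at most $\Lambda/q_{p-1}$ live points, as is true for $p=1$.
The expected sample size is at most $k\Lambda n^{1/R}$, so it exceeds $kb^\alpha$ with probability at most $1/(20R)$.
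A cluster with more than $\Lambda/q_p$ live points is missed with probability at most $1/(20kR)$.
Thus, with probability at least $0.9$, no truncation occurs and the hypothesis holds in every pass.
As $q_R=1$, the last pass prunes every remaining point.
Lemma~\ref{lem:template} completes the proof.
\end{proof}

\section{Sampling with correlated priorities}\label{sec:gauss}

A uniform sample point is the live point of highest priority, when the priorities are independent.
A small cluster then rarely wins against a large one.
We instead give similar priorities to nearby points, so that a single random event can lift a whole cluster above the others.

\subsection{Description}

Fix a guess $r$.
The procedure has a length scale $\ell\ge1$, a threshold $\beta>1$, an error $\eta\in(0,1)$ and a sample size $N$, all chosen below.
Its pruning factor is $\chi=\beta+1$.
Let $M=d+\lceil8\eta^{-2}\ln(10n)\rceil$, and draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_M\in\mathbb R^d$, which are used in every pass.
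Map each point to the unit vector
\[
\varphi(x)=\frac1{\sqrt M}\left(\cos\frac{\ip{\zeta_i}{x}}{\ell r},\ \sin\frac{\ip{\zeta_i}{x}}{\ell r}\right)_{i=1}^{M}\in\mathbb R^{2M}.
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Draw fresh shared standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^{2M}$.
\STATE For each $i$, every node keeps a live point $x$ below it of highest priority $\ip{g_i}{\varphi(x)}$.
\RETURN the at most $N$ points kept by the root.
\end{algorithmic}
\caption{$\texttt{Select}(A,r,p)$, with Gaussian priorities.}
\label{alg:select}
\end{algorithm}

The \emph{Gaussian width} of a finite nonempty set $U$ of vectors is $w(U)=\E\max_{u\in U}\ip gu$, where $g$ is a standard Gaussian vector.
It is nonnegative, monotone in $U$, and unchanged by translation.
We need the following standard facts~\cite{blm,versh}.
\begin{enumerate}
\item[(G1)] A $1$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$; the same holds for the lower tail.
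\item[(G2)] If $\psi$ is $L$-Lipschitz, then $w(\psi(U))\le L\,w(U)$. This is the Sudakov--Fernique inequality.
\item[(G3)] At most $n$ points in a ball of radius $r$ in $\mathbb R^d$ have width at most $r\min\{\sqrt d,\sqrt{2\ln n}\}$.
\item[(G4)] An $M\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt M+\sqrt d$.
\end{enumerate}
Define
\[
\kappa=e^{-\beta^2/(2\ell^2)}+\eta,\qquad
\gamma=e^{-1/(2\ell^2)}-e^{-\beta^2/(2\ell^2)}-2\eta,\qquad
\sigma=\frac{5\sqrt D}{\ell R}.
\]
Our parameters will satisfy $\gamma>0$.

\begin{lemma}\label{lem:features}
Let $r\ge\OPT$.
With probability at least $0.99$, the following hold for every cluster $V_j$.
\begin{enumerate}
\item[(i)] $\ip{\varphi(x)}{\varphi(o_j)}\ge\kappa+\gamma$ for all $x\in V_j$.
\item[(ii)] $\ip{\varphi(x)}{\varphi(o_j)}\le\kappa$ for all $x\in V$ with $\|x-o_j\|>\beta r$.
\item[(iii)] $w(\varphi(V_j))\le R\sigma$.
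\end{enumerate}
\end{lemma}

\begin{proof}
The product $\ip{\varphi(x)}{\varphi(y)}$ is the average of the $M$ independent terms $\cos(\ip{\zeta_i}{x-y}/(\ell r))$.
Each has mean $\exp(-\|x-y\|^2/(2\ell^2r^2))$.
By Hoeffding's inequality, the average is within $\eta$ of its mean for all input pairs, except with probability $2n^2e^{-M\eta^2/2}<10^{-3}$.
This gives (i) and (ii).

By (G1) and (G4), the matrix with rows $\zeta_i$ has norm at most $3\sqrt M$, except with probability $e^{-M/2}<10^{-3}$.
Since a chord of a circle is no longer than its arc, $\varphi$ is then $3/(\ell r)$-Lipschitz.
Now (G2) and (G3) give $w(\varphi(V_j))\le3\sqrt{2D}/\ell\le R\sigma$.
\end{proof}

\subsection{Termination}

Fix a map $\varphi$ with these three properties, and let $A_j=A\cap V_j$ be the live part of cluster $j$.
We show that a cluster whose width is within $\sigma$ of the largest has a fair chance of attracting the winning point.
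Set
\begin{equation}\label{eq:N}
\lambda=\frac{\sigma+\sqrt{2\ln(8k)}+4}{\gamma},\qquad
N=\bigl\lceil2e^{\lambda^2/2+2\lambda}\ln(20k)\bigr\rceil.
\end{equation}

\begin{lemma}\label{lem:tilt}
Suppose that $w(\varphi(A_i))\le\omega$ for every nonempty $A_i$, and that $A_j$ is nonempty with $w(\varphi(A_j))\ge\omega-\sigma$.
With probability at least $\frac12e^{-\lambda^2/2-2\lambda}$ over $g$, every live point whose priority is within $1$ of the highest lies within $\beta r$ of $o_j$.
\end{lemma}

\begin{proof}
Let $u=\varphi(o_j)$ and $F_i(g)=\max_{x\in A_i}\ip g{\varphi(x)}$, a $1$-Lipschitz function of $g$.
Let $G$ be the set of vectors $g$ for which
\[
\max_iF_i(g)\le\omega+\sqrt{2\ln(8k)},\qquad F_j(g)\ge\omega-\sigma-2,\qquad\ip gu\le2.
\]
By (G1), $G$ has probability at least $1-1/8-2e^{-2}>1/2$.

Take $g\in G$, and consider the priorities defined by $g+\lambda u$.
By (i), some point of $A_j$ has priority at least $\omega-\sigma-2+\lambda(\kappa+\gamma)$.
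By (ii), each live point farther than $\beta r$ from $o_j$ has priority at most $\omega+\sqrt{2\ln(8k)}+\lambda\kappa$.
By the choice of $\lambda$, the first bound exceeds the second by $2$.
So every vector in $G+\lambda u$ has the required property.
This set has probability
\[
\E\bigl[\mathbf 1_G(g)\,e^{-\lambda\ip gu-\lambda^2/2}\bigr]\ \ge\ \tfrac12e^{-2\lambda-\lambda^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clear}
Algorithm~\ref{alg:select} clears $V$ with factor $\beta+1$, with probability at least $0.94$.
This remains true if, for each $g_i$, it returns any live point whose priority is within $1$ of the highest.
\end{lemma}

\begin{proof}
We maintain the invariant that, before pass $p$, every nonempty $\varphi(A_j)$ has width at most $(R-p+1)\sigma$.
It holds for $p=1$ by (iii).
Call cluster $j$ \emph{due} in pass $p$ if $A_j$ is nonempty and $w(\varphi(A_j))\ge(R-p)\sigma$.

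The vectors $g_i$ are independent of the earlier passes.
By Lemma~\ref{lem:tilt} and~\eqref{eq:N}, for a due cluster the pass returns a point within $\beta r$ of $o_j$, except with probability $1/(20k)$.
That point is within $(\beta+1)r$ of all of $V_j$, so the cluster is pruned.
If all due clusters are pruned, the invariant is preserved, as widths cannot increase.
Up to the first failure, each cluster is due at most once, so the total failure probability is at most $1/20$.

Widths are nonnegative, so in pass $R$ every remaining cluster is due.
Adding the failure probability of Lemma~\ref{lem:features} gives the result.
\end{proof}

\subsection{Trade-off}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $R\le D$, since further passes change the stated bounds only in their constants.

For (a), take $\xi=\eps/4$, $\ell=1$, $\beta=1+\xi$ and $\eta=\xi/8$.
Then $\gamma\ge e^{-1/2}(1-e^{-\xi})-\xi/4\ge\xi/4$.
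Hence $\lambda^2=O\bigl((D/R^2+\ln(2k))/\eps^2\bigr)$, which gives the stated size.
By Lemmas~\ref{lem:template} and~\ref{lem:clear}, the ratio is $(1+\xi)(2+\xi)+2\le4+\eps$.

For (b), let $\eta$ be a sufficiently small constant multiple of $\eps$.
Take $\xi=1$, $\ell=\alpha/\eta$ and $\beta=\ell\sqrt{2\ln(1/\eta)}$.
The ratio is $2\beta+4=O_\eps(\alpha)$.
Also $\gamma\ge1-4\eta$ and $\sigma=5\eta\sqrt D/(\alpha R)$.
Using $2\lambda\le\eta\lambda^2/2+2/\eta$ and $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$, we obtain
\[
\frac{\lambda^2}2+2\lambda\ \le\ (1+O(\eta))\ln(8k)+O(\eta)\frac{D}{(\alpha R)^2}+O(1/\eta).
\]
Therefore $N=O_\eps(k^{1+\eps}e^{D/(\alpha R)^2})$.

For the linear implementation we use $\ell_0$-samplers~\cite{jst}.
Such a sampler is a linear sketch of a vector in $\{0,\dots,n\}^U$.
With failure probability $\delta$, it returns a nonzero coordinate or reports that there is none, and its size is polynomial in $\log U$, $\log n$ and $\log(1/\delta)$.
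For each $g_i$ and each integer $z$, keep a sampler for the multiplicities of the live grid points with priority in $[z,z+1)$.
Return a point from the highest nonempty interval, which suffices by Lemma~\ref{lem:clear}.

Priorities are at most $\|g_i\|$ in absolute value.
By (G1), with probability $0.99$ all the vectors drawn for a guess need only $O(\sqrt{M+\log(NR)})$ intervals each; otherwise we abandon that guess.
Take $U=\Delta^d$, and choose $\delta$ so that all samplers succeed with probability $0.99$.
For fixed $\eps$, the overhead is polynomial in $d$ and $\log(n\Delta)$.
\end{proof}

For each guess and pass, Algorithm~\ref{alg:select} and the pruning step perform $O((N+d)M)$ arithmetic operations per point.
The linear implementation can also be run on a stream of insertions and deletions, reading the stream $R$ times.

\section{Concealing a path}\label{sec:hide}

Both lower bounds hide one root-to-leaf path in a branching random walk.
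The walk spreads slowly, while the path travels quickly.
We show that each pass exposes only one more stage of the path.

\subsection{Description}

Let $T=hR$, and take the complete $B$-ary tree of depth $T$.
Each internal node stands for a fixed binary tree that merges its $B$ children.
Every node has a \emph{location} in an abelian group, either finite or $\mathbb R^D$, and the input point at a leaf is a fixed function of its location.

Fix step distributions $\mu_1,\dots,\mu_T$.
In an \emph{ordinary} subtree, each node at depth $t$ is displaced from its parent by an independent draw from $\mu_t$.
Choose a uniformly random root-to-leaf path $v_0,\dots,v_T$, and independently give it random locations $Y_0,\dots,Y_T$.
All nodes off the path are displaced from their parents in the ordinary way.

Put $t_p=(p-1)h$.
For $1\le p\le R$, \emph{stage} $p$ consists of the steps $t$ with $t_p<t\le t_{p+1}$.

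\begin{definition}[Concealed path]
The path is \emph{concealed} if, for every stage $p$ and every step $t$ in it, $Y_t-Y_{t-1}$ has distribution $\mu_t$ and is independent of the tuple
$(Y_{t-1};\,Y_0,\dots,Y_{t_{p-1}})$.
For $p=1$, this tuple is just $Y_{t-1}$.
\end{definition}

A step may thus depend strongly on the recent past, but it looks ordinary given only the current location and the distant past.

Write $P=(v_t,Y_t)_{t=0}^T$, and let $P_{\le t}$ be its initial part, which is empty for $t<0$.
Let $X_t$ denote the locations in the subtree rooted at $v_t$.
Fix a deterministic $R$-pass algorithm with $s$-bit summaries, let $\Pi_1,\dots,\Pi_R$ be its broadcasts, and set
\[
\tau=\sqrt{Rs/B}.
\]
We write $\TV$ for the total variation distance between two distributions, or between the distributions of two random variables.

\subsection{A single pass}

Fix a pass $p$ and a possible value $W$ of the first $p-1$ broadcasts.
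The \emph{record} of a node is the list of summaries it would send in passes $1,\dots,p$ if the broadcasts were $W$.
A record has at most $Rs$ bits.
At an internal node, it is a function of $W$ and the children's records.

\begin{lemma}\label{lem:one}
Suppose that the path is concealed.
Let $W$ be generated from $P_{\le t_{p-1}}$ and fresh randomness.
Let $Z_t$ be the record of $v_t$ under $W$.
Let $Z'_t$ be its record when its subtree is replaced by a fresh ordinary subtree with root location $Y_t$.
Then, for $t_p\le t<T$,
\[
\TV\bigl((W,P,X_{t+1},Z_t),\,(W,P,X_{t+1},Z'_t)\bigr)\le(T-t)\tau.
\]
\end{lemma}

\begin{proof}
We use downward induction on $t$.
Given $(W,v_t,Y_t)$, let $\nu$ be the distribution of the record of $v_t$ on an ordinary subtree.
Let $\nu_{j,z}$ be the same distribution when the record of child $j$ is fixed to $z$.
Let $J$ be the position of $v_{t+1}$ among the children of $v_t$.

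Given $(W,P,X_{t+1})$, the other children of $v_t$ and their subtrees are ordinary.
The distance in the statement therefore equals $\E\,\TV(\nu_{J,Z_{t+1}},\nu)$.
This is the expectation of a function of $(W,P,Z_{t+1})$ with values in $[0,1]$.
So replacing $Z_{t+1}$ by $Z'_{t+1}$ changes it by at most $(T-t-1)\tau$.
This follows from the induction hypothesis or, when $t+1=T$, from $Z_T=Z'_T$.

Now condition on $(W,v_t,Y_t)$.
Step $t+1$ lies in stage $p$ or later, so concealment implies that $Y_{t+1}-Y_t$ still has distribution $\mu_{t+1}$.
Moreover, $J$ is uniform and independent of this step.
Hence $Z'_{t+1}$ is distributed as the record of child $J$ in an ordinary subtree at $v_t$.
In such a subtree, the children's records $U_1,\dots,U_B$ are independent, and the parent's record $U$ has at most $Rs$ bits.
The mutual informations therefore satisfy $\sum_jI(U;U_j)\le Rs\ln2$.
By the inequalities of Pinsker and Jensen,
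\[
\E\,\TV(\nu_{J,Z'_{t+1}},\nu)\le\frac1B\sum_{j=1}^B\sqrt{I(U;U_j)/2}\le\tau.\qedhere
\]
\end{proof}

\subsection{Multi-pass analysis}

\begin{lemma}\label{lem:many}
If the path is concealed, there is a random variable $W_R$, generated from $P_{\le t_R}$ and fresh randomness, such that
\[
\TV\bigl((\Pi_1,\dots,\Pi_R,P),\,(W_R,P)\bigr)\le RT\tau.
\]
\end{lemma}

\begin{proof}
By induction on $p$, we construct $W_p$ from $P_{\le t_p}$ and fresh randomness so that
\begin{equation}\label{eq:ind}
\TV\bigl((\Pi_{\le p},P,X_{t_{p+1}}),\,(W_p,P,X_{t_{p+1}})\bigr)\le pT\tau.
\end{equation}
For $p=0$, take $W_0$ to be empty.

For $p\ge1$, regard the first $p$ passes as a conversation between two parties, both of whom know $P_{\le t_p}$.
The inner party holds $(P,X_{t_p})$, and the outer party holds all locations outside the subtree of $v_{t_p}$.
Given $P_{\le t_p}$, their inputs are independent.
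In each pass, the inner party sends the summary of $v_{t_p}$, and the outer party replies with the broadcast.
The pairs of inputs that produce a given partial conversation form a product set, so the inputs remain independent when we condition on it.

Just before $\Pi_p$ is sent, the conversation consists of $\Pi_{<p}$ and the record $Z$ of $v_{t_p}$ under $\Pi_{<p}$.
Consequently, given $(\Pi_{<p},P,X_{t_p})$, the distribution of $\Pi_p$ depends only on $(P_{\le t_p},\Pi_{<p},Z)$.
Call it $K(P_{\le t_p},\Pi_{<p},Z)$, and extend $K$ arbitrarily to arguments that cannot occur.

We can therefore generate the first tuple in~\eqref{eq:ind} by drawing $(\Pi_{<p},P,X_{t_p})$, computing $Z$, and drawing $\Pi_p$ from $K$.
We make two changes to this process.
First, replace $\Pi_{<p}$ by $W_{p-1}$.
By induction, this changes the resulting distribution by at most $(p-1)T\tau$.
Second, replace $Z$ by the record $Z'_{t_p}$ of a fresh ordinary subtree.
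As $P$ and $X_{t_p+1}$ determine $X_{t_{p+1}}$, Lemma~\ref{lem:one} bounds this change by $T\tau$.

Let $W_p$ consist of $W_{p-1}$ and a draw from $K(P_{\le t_p},W_{p-1},Z'_{t_p})$.
It is generated from $P_{\le t_p}$ and fresh randomness, and satisfies~\eqref{eq:ind}.
\end{proof}

\section{Approximation ratio of summary algorithms}\label{sec:lower}

It remains to construct concealed paths whose last stage ends far from any predictable place.
In each proof, we fix the algorithm's random bits so that it succeeds with probability at least $2/3$ on our input distribution.

\subsection{Euclidean space}

A straight path is not concealed, because its direction can be read from its start and its current location.
Our path instead follows a succession of quarter turns, each into a new random direction.

\begin{lemma}\label{lem:spiral}
Let $h\ge32R$, and let every $\mu_t$ be the standard Gaussian distribution on $\mathbb R^D$.
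There is a concealed path for which $Y_0$ is $h/4$ times a standard Gaussian vector, and $Y_T=\rho\,g+Y'$.
Here $\rho\ge h/4$ is a constant, and $g$ is a standard Gaussian vector independent of $(Y',Y_0,\dots,Y_{t_R})$.
\end{lemma}

\begin{proof}
Take an auxiliary space with orthonormal basis $e_0,\dots,e_R,f_1,\dots,f_T$.
Let $\theta=\pi/(2h)$ and $\rho_t=(h/4)/\cos^t\theta$.
For $t=t_p+j$, where $1\le p\le R$ and $0\le j\le h$, define
\[
x_t=\rho_t\bigl(\cos(j\theta)\,e_{p-1}+\sin(j\theta)\,e_p\bigr).
\]
The two definitions at the boundary between stages agree.
Since $\ip{x_t}{x_{t-1}}=\rho_t\rho_{t-1}\cos\theta=\rho_{t-1}^2$, the step $x_t-x_{t-1}$ is orthogonal to $x_{t-1}$.
Its length is $\rho_{t-1}\tan\theta\le2\rho_{t-1}/h$.
As $T\le h^2/32$, induction shows that every step has length at most $1$ and that $\rho_t^2\le h^2/16+t\le h^2/4$.

Lengthen each step to a unit vector by setting
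\[
y_t=x_t+\sum_{i=1}^t\sqrt{1-\|x_i-x_{i-1}\|^2}\;f_i.
\]
For $t$ in stage $p$, the unit vector $y_t-y_{t-1}$ is orthogonal to $y_{t-1}$.
It lies in the span of $e_{p-1}$, $e_p$ and $f_t$.
It is therefore also orthogonal to $y_0,\dots,y_{t_{p-1}}$, which involve only $e_0,\dots,e_{p-2}$ and earlier vectors $f_i$.

Let $\Xi$ be a $D\times(R+1+T)$ standard Gaussian matrix, and put $Y_t=\Xi y_t$.
The image under $\Xi$ of a unit vector is standard Gaussian, and is independent of the images of all vectors orthogonal to it.
Hence the path is concealed.
Finally, take $g=\Xi e_R$ and $\rho=\rho_T$, noting that $e_R$ is orthogonal to $y_0,\dots,y_{t_R}$ and to $y_T-\rho_Te_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q=\min\{k^2,D/(52\ln s)\}$.
We show that $\alpha R\ge\sqrt Q/320$.
This is immediate if $Q<32R^2$, so assume otherwise; in particular, $D>1000$.
Set $h=\lfloor Q/R\rfloor\ge32R$, so that $Q/2\le T\le Q$, and set $B=100s^6\le s^{13}$.
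The number of leaves is $B^T\le e^{D/4}\le n$.
Since $R\le T\le D\le s$, we have $RT\tau\le1/10$.

Use the path of Lemma~\ref{lem:spiral}.
To obtain an input point from a leaf's location, round each coordinate to the nearest integer, add $\lceil D^2/2\rceil$, and clip to $[\Delta]$.
Set the other $d-D$ coordinates to $1$.
Projecting the algorithm's centers onto this $D$-dimensional flat does not increase their cost, so we work in $\mathbb R^D$ and undo the translation.

\paragraph*{The optimum is small.}
By (G1), a standard Gaussian vector has norm above $2\sqrt D$ with probability at most $e^{-D/2}$.
So, except with probability $3e^{-D/4}$, all of the following hold:
\begin{itemize}
\item $\|Y_0\|\le h\sqrt D/2$;
\item every step of the path has length at most $2\sqrt D$;
\item every leaf whose last ancestor on the path is $v_t$, where $t<T$, lies within $2\sqrt{TD}$ of $Y_t$.
\end{itemize}
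All leaf locations then have norm at most $5T\sqrt D\le D^2/4$.
Hence nothing is clipped, and rounding moves each point by at most $\sqrt D/2$.

Group the leaves by the index $t$ above, putting $v_T$ in group $T-1$.
Divide $\{0,\dots,T-1\}$ into at most $k$ intervals, in each of which the indices differ by at most $T/k\le\sqrt T$.
The input points belonging to one interval have diameter at most $4\sqrt{TD}+2\sqrt{TD}+\sqrt D$.
Choosing one point for each interval shows that $\OPT\le7\sqrt{TD}$.

\paragraph*{The algorithm misses the end of the path.}
First suppose that the centers are computed from the variable $W_R$ of Lemma~\ref{lem:many}.
Then $g$ is independent of $Y'$ and the centers together.
Bounding the Gaussian density by its maximum, any fixed ball of radius $\sqrt D/4$ contains $g$ with probability at most
\[
(2\pi)^{-D/2}\,(2\pi e/D)^{D/2}\,(\sqrt D/4)^D\le2^{-D}.
\]
So $Y_T$ is farther than $h\sqrt D/16$ from every center, except with probability $k2^{-D}$.
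This is below $0.01$, because $k\le s\le e^{D/4}$.

By Lemma~\ref{lem:many}, the algorithm's actual centers have the same property with probability at least $0.89$.
Hence, with probability above $0.8$, the cost is at least $h\sqrt D/16-\sqrt D/2\ge h\sqrt D/32$ while $\OPT\le7\sqrt{TD}$.
The algorithm succeeds on some such input, so
\[
\alpha\ge\frac{h}{224\sqrt T}=\frac{\sqrt T}{224R}\ge\frac{\sqrt Q}{320R}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound is Theorem~\ref{thm:lower}.
Lemmas~\ref{lem:template} and~\ref{lem:smallk} give ratio $O(1+k/R)$ with $O(k\log(2d\Delta))$ points.
For the other term, apply Theorem~\ref{thm:upper}(b) with $\eps=1$ and $\alpha=\max\{1,\sqrt{2D/\ln s}/R\}$.
This uses $O(k^2\sqrt s\log(2d\Delta))$ points.
For a large enough $C$, both summaries fit in $s$ bits.
\end{proof}

\subsection{General metrics}

In a general metric, we can make an ordinary walk stay within distance $1$ of its start.
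Each step will carry a random label, and only steps that repeat a label will accumulate distance.
To conceal the path, each stage also produces a random offset that masks the next stage.

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $h=5\alpha$, $T=hR$ and $B=\lfloor n^{1/T}\rfloor$, where $n$ is large.
Suppose that $s\le B/(100R^3T^2)$, so that $RT\tau\le1/10$.
We show that the ratio exceeds $\alpha$.

\paragraph*{The space.}
Choose a prime $q$ between $100nh$ and $200nh$.
Define vector spaces over $\mathbb F_q$ by $H_{R+1}=\{0\}$ and, for $p=R,\dots,1$,
\[
L_p=\mathbb F_q\times H_{p+1}^{\,h-1},\qquad H_p=L_p^{\,h^2}.
\]
The points are the elements of $H=H_1\times\dots\times H_R$, and there are $n^{O(1)}$ of them.
For a \emph{label} $u\in\mathbb F_q$ and $z\in L_p$, let $E_p(u,z)=(z,uz,\dots,u^{h^2-1}z)\in H_p$.
Vandermonde matrices are invertible, so
\begin{equation}\label{eq:vand}
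\text{if $\textstyle\sum_uE_p(u,z_u)=0$, summing over at most $h^2$ distinct labels, then every $z_u=0$.}
\end{equation}
For $a\in H_{p+1}$ and $1\le i<h$, let $b_i(a)\in H_{p+1}^{\,h-1}$ have $a$ in position $i$ and zeros elsewhere.
Let $b_h(a)$ have $-a$ in every position.
Thus
\begin{equation}\label{eq:diff}
\textstyle\sum_{i=1}^hb_i(a_i)=(a_1-a_h,\dots,a_{h-1}-a_h).
\end{equation}

A \emph{move} for step $t_p+i$ is specified by a label $u$ and an element $a\in H_{p+1}$.
It adds $E_p(u,(1,b_i(a)))$ to component $p$ and, if $p<R$, adds $a$ to component $p+1$.
Let $\mu_{t_p+i}$ be the distribution of this move for independent uniform $u$ and $a$.
A \emph{hop} is a sum of moves, at most one for each step, in which no label occurs twice within a stage; or the negative of such a sum.
Let $\dist(x,y)$ be the least number of hops summing to $x-y$, or $h$ if fewer than $h$ hops do not suffice.
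This is a metric.

For a label $u$, let $m_u\in H$ have last component $E_R(u,(h,0))$ and all other components zero.
We claim that
\begin{equation}\label{eq:far}
\dist(m_u,m_{u'})=h\qquad\text{whenever }u\ne u'.
\end{equation}
Suppose that $m_u-m_{u'}$ is a sum of at most $h-1$ hops.
In each stage, these use at most $h^2-h$ labels, and at most $h-1$ moves with any one label.

We show, by induction on $p<R$, that the moves of stage $p$ contribute zero to component $p+1$.
Component $p$ of the sum is zero, and earlier stages contribute nothing to it.
By~\eqref{eq:vand}, each label of stage $p$ separately contributes zero to component $p$.
Fix a label, and let $a_i$ be the signed sum of the elements $a$ in its moves for step $t_p+i$.
By~\eqref{eq:diff}, all the $a_i$ are equal.
The label has at most $h-1$ moves, so some $a_i$ is an empty sum.
Hence all the $a_i$ are zero, which completes the induction.

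Component $R$ therefore comes from stage $R$ alone.
Apply~\eqref{eq:vand} to the labels used there, together with $u$ and $u'$.
It shows that the signed number of moves with label $u$ is $h$ modulo $q$.
This is impossible, as there are at most $h-1$ such moves and $q>2h$.
This proves~\eqref{eq:far}.

\paragraph*{The path.}
Let $Y_0$ have a uniform first component and zeros elsewhere.
In stage $p$, the path uses one uniform label $u_p$ for all $h$ moves, and uniform elements $a_{p,1},\dots,a_{p,h}$.
All these choices are independent, so step $t$ has distribution $\mu_t$.

To verify concealment, consider step $t=t_p+i$.
Let $\pi_p$ be component $p$ of $Y_{t_p}$.
For $p>1$, by~\eqref{eq:diff}, the first $p-1$ components of $Y_{t-1}$ are determined by $Y_{t_{p-1}}$, $u_{p-1}$ and the differences $a_{p-1,j}-a_{p-1,h}$.
Also,
\[
\pi_p=h\,a_{p-1,h}+\textstyle\sum_{j<h}(a_{p-1,j}-a_{p-1,h}).
\]
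As $h$ is invertible modulo $q$, the offset $\pi_p$ is uniform even given $Y_0,\dots,Y_{t_{p-1}}$, those $p-1$ components, and all the choices of stage $p$.
For $p=1$, the same is true by the choice of $Y_0$.
Component $p$ of $Y_{t-1}$ is $\pi_p$ plus a function of the choices of stage $p$, so it too is uniform given all of these.
The remaining components of $Y_{t-1}$ depend only on $a_{p,1},\dots,a_{p,i-1}$.
Therefore $(u_p,a_{p,i})$ is independent of $(Y_{t-1};Y_0,\dots,Y_{t_{p-1}})$, and the path is concealed.

\paragraph*{The ratio.}
The input points are the leaf locations.
The tree has at most $2n$ edges.
So, except with probability $2nh/q\le1/50$, no ordinary edge repeats a label from above it in the same stage.
Every leaf is then within one hop of one of $Y_0,\dots,Y_{T-1}$.
As $k\ge T$, we get $\OPT\le2$.

On the other hand, $Y_T=Y_{t_R}+m_{u_R}$, and $u_R$ is independent of $(P_{\le t_R},W_R)$.
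By~\eqref{eq:far}, a center is at distance less than $h/2$ from at most one of the $q$ possible values of $Y_T$.
So centers computed from $W_R$ come this close to $Y_T$ with probability at most $k/q\le1/100$.
By Lemma~\ref{lem:many}, with probability above $0.8$ the algorithm's cost is at least $h/2$ while $\OPT\le2$.
Its ratio is thus at least $h/4>\alpha$.
\end{proof}

\section{Conclusion}

For summary algorithms, passes and approximation are interchangeable: doubling the number of passes halves the best ratio, up to constant factors, until that ratio is constant.
With summaries of $n^\delta$ bits, for fixed $\delta$ and sufficiently large $k=n^{o(1)}$, their product must be of order $1/\delta$ in general metrics.
A combination of the two schemes studied by McClintock and Wirth attains this.
In high-dimensional Euclidean space the product is of order $1/\sqrt\delta$, and correlated sampling attains it.

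\subsection*{Future work}

We do not know whether ratio $2+\eps$ is possible with the passes and summary size of Theorem~\ref{thm:upper}(a), nor whether ratio $4+\eps$ is possible with nearly linear dependence on $k$.
Our lower bounds cover adaptive linear sketches, but we have not proved them for arbitrary multi-pass algorithms on streams with deletions.
Finally, we have not implemented Algorithm~\ref{alg:select}.
Its constants are not optimized, and it would be useful to learn whether Gaussian priorities save passes on data sets of practical size.

\end{document}
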